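\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{remark}{\par\textit{Remark: }}{\par}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calZ}{\mathcal{Z}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{Symmetric Private Information Retrieval\\ from Stale Replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study \emph{symmetric private information retrieval (SPIR)} from replicas that are not all up to date. A user retrieves one of $K\ge2$ files in one round from $N$ servers, of which $T\ge1$ may collude, $B$ may deliver wrong answers and $E$ may be tapped, where $N>2B+Z$ and $Z=\max(T,E)$. The known optimal scheme corrects the answer of a stale server, but the corrected error exposes files that were not requested. We require that, with up to $D$ stale replicas, the answers reveal nothing beyond the stored copies of the requested file, not even whether the other files are synchronized. For $D\ge N-2B-T$, we show that the least download per retrieved symbol is $\frac{N}{N-2B-Z}+\frac{(K-1)N}{N-2B}$, and that the least common randomness per retrieved symbol is $\frac{Z}{N-2B-Z}+\frac{(K-1)N}{N-2B}$. The same values are optimal for every $D\ge1$ if $K=2$ or if the scheme is linear. Thus, for linear schemes, one stale replica costs as much as downloading all the other files. For $1\le D<N-2B-T$, we construct nonlinear schemes with zero error, vanishing leakage and a positive rate independent of $K$. The leakage can be made zero if $2D<N-2B-T$. Hence, allowing vanishing leakage, the capacity tends to zero with $K$ exactly when $N\le2B+T+D$. Otherwise, for $D\ge1$, it exceeds the linear capacity by a factor of order $K$; its exact value there remains open for $K\ge3$.
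\end{abstract}

\section{Introduction}
A patient who fetches a record from a replicated database may wish to hide which record it is. This is private information retrieval (PIR)~\cite{chor}. In symmetric PIR (SPIR)~\cite{gertner}, the other records must also stay hidden from the patient. Replicas, however, are seldom updated at the same instant. A server may follow the protocol faithfully and still answer from an outdated copy, which we call a \emph{stale replica}.

The capacity of SPIR was found by Sun and Jafar~\cite{sunSPIR}. Wang and Skoglund~\cite{ws} added $T$ colluding servers and an adversary who overwrites $B$ answers and taps $E$ servers, and obtained the capacity $1-\frac{2B+\max(T,E)}{N}$. Later works treat weaker adversaries with vanishing error~\cite{wss}, coded storage~\cite{taj}, and general collusion and eavesdropping patterns~\cite{cheng}. Nomeir, Aytekin and Ulukus~\cite{nomeir} point out that Byzantine servers can leak data on purpose. They prevent this by secret-sharing the storage, so that no $B$ servers know the files.

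Another line of work considers stale replicas without database-privacy. Fanti and Ramchandran~\cite{fanti} give a two-round scheme for the case where few records differ. Banawan and Ulukus~\cite[Remark~7]{bu} find that, in one round, $B$ arbitrary stale replicas and $B$ Byzantine servers lead to the same PIR capacity.

One might expect the Byzantine model to cover stale replicas in SPIR too. It does not. Take the scheme of~\cite{ws} with $N=4$ and $T=B=1$. To a user who wants $W_k$, server $n$ returns $\langle U+\lambda_ne_k,W\rangle+S$, where the user picks the vector $U$ and the servers share $S$. Suppose that one server has not yet received a file $W_j$, $j\ne k$, and stores zero in its place. Its answer is off by $-U_jW_j$. The user corrects this error, and so learns $W_j$ whenever $U_j\ne0$. No party has misbehaved.

In this work, we ask what it costs to keep database-privacy when up to $D$ replicas are stale. To our knowledge, this question has not been considered before. Theorem~\ref{thm:many} gives the capacity and the least common randomness when $N\le2B+T+D$, and for every $D\ge1$ when $K=2$ or the scheme is linear. In these cases the download grows by that of $K-1$ whole files. Theorem~\ref{thm:few} shows that the threshold is sharp if vanishing leakage is allowed: for $N>2B+T+D$, nonlinear schemes achieve a rate independent of $K$. They build on private simultaneous messages~\cite{fkn,ik} and on the amortization of conditional disclosure of secrets~\cite{aarv,aa}.

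\section{Model}
\subsection{Notations}
We write $[m:n]=\{m,\dots,n\}$ and $X_{\calT}=(X_n)_{n\in\calT}$. The $i$th unit vector is $e_i$, and $\avg$ denotes a uniform average. The parameters satisfy $K\ge2$, $T\ge1$, $B,E\ge0$ and $0\le D<N$. Throughout, we set
\[
M=N-2B,\qquad Z=\max(T,E),
\]
and assume $M>Z$. We fix a field $\Fq$ with $q>N$ and distinct nonzero $\lambda_1,\dots,\lambda_N\in\Fq$. Entropies are in $q$-ary units.

\subsection{Problem Description}
\noindent{\bf Database:}
The database is $W=(W_1,\dots,W_K)$, with files independent and uniform on $\Fq^L$. Node (server) $n$ stores a replica $w^n=(w^n_1,\dots,w^n_K)$. The \emph{profile} $\bw=(w^1,\dots,w^N)$ is \emph{$D$-stale} if at least $N-D$ replicas coincide, the others being arbitrary. It is \emph{synchronized} if all coincide. Nobody is told which replicas are stale.

\noindent{\bf User queries:}
To retrieve file $k$, the user draws queries $Q^{[k]}=(Q^{[k]}_1,\dots,Q^{[k]}_N)$ independently of everything held by the nodes, and sends $Q_n^{[k]}$ to node $n$.

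\noindent{\bf Node common randomness:}
All nodes hold the same random variable $S$, which is independent of the replicas and hidden from the user and the adversary.

\noindent{\bf Node answers:}
The nodes do not communicate with each other. On query $\xi_n$, node $n$ sends $a_n(\xi_n,w^n,S)$. We write $A(\xi,\bw)$ for the vector of all $N$ answers. A scheme is \emph{linear} if $S$ is uniform on a vector space over $\Fq$ and each $a_n(\xi_n,\cdot,\cdot)$ is a linear map. The queries and the decoder of a linear scheme are unrestricted.

\noindent{\bf Adversary:}
As in~\cite{ws}, an adversary taps the links of $E$ nodes and overwrites answers. It sees only transmissions, so what it writes tells the user nothing beyond $(\xi,A(\xi,\bw))$.

\noindent{\bf SPIR with $D$ stale replicas:}
We impose four constraints, for all $k$ and all $\xi$ in the support of $Q^{[k]}$.
\begin{itemize}
\item \emph{Decodability:} the user recovers $W_k$ with zero error from any vector that differs from $A(\xi,(W,\dots,W))$ at no more than $B$ nodes. This covers any mixture of at most $B$ stale or overwritten answers.
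\item \emph{User-privacy:} for $|\calT|=T$, the law of $Q^{[k]}_{\calT}$ does not depend on $k$.
\item \emph{Security against eavesdropping:} the joint law of any $E$ entries of $A(\xi,\bw)$ is the same for all $D$-stale $\bw$.
\item \emph{Database-privacy with leakage $\epsilon$:} if $\bw$ and $\tilde\bw$ are $D$-stale and $w^n_k=\tilde w^n_k$ for all $n$, then
\begin{equation}\label{eq:db}
d_{\rm TV}\big(A(\xi,\bw),A(\xi,\tilde\bw)\big)\le\epsilon,
\end{equation}
where $d_{\rm TV}$ is the total variation distance between laws.
\end{itemize}
The case $D=\epsilon=0$ corresponds to the T-BESPIR problem of~\cite{ws}. With $D=B$, every fault that can be corrected may be a stale replica. With $D=N-1$, the other files stay private however badly synchronization fails.

\begin{definition}
The rate and the secrecy rate of a scheme are
\[
R=\frac{L}{\sum_nH(A_n)},\qquad \frac{H(S)}{L},
\]
where $A_n=a_n(Q_n^{[k]},W,S)$. By user-privacy, $R$ does not depend on $k$.
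\end{definition}

\begin{definition}
Consider sequences of schemes with $L\to\infty$, $\epsilon\to0$, answers of $O(L)$ symbols and $\limsup H(S)/L\le\rho$. The capacity $C(\rho)$ is the supremum of $\liminf R$ over such sequences, or $0$ if there are none. Restricting to linear schemes defines $C_{\rm lin}(\rho)$. We put $C=C(\infty)$ and $C_{\rm lin}=C_{\rm lin}(\infty)$.
\end{definition}
A single scheme with $\epsilon=0$ yields such a sequence by repetition.

\section{Main Result}
\subsection{Many Stale Replicas, and Linear Schemes}
Without stale replicas, the least download per retrieved symbol is $\frac N{M-Z}$ and the least secrecy rate is $\frac Z{M-Z}$~\cite[Section~VI-A]{ws}. In the following cases, stale replicas add the same term to both.

\begin{theorem}\label{thm:many}
Let $D\ge1$. If $D\ge M-T$ or $K=2$, then
\[
C(\rho)=\left(\frac N{M-Z}+\frac{(K-1)N}{M}\right)^{-1}
\]
when $\rho\ge\frac Z{M-Z}+\frac{(K-1)N}M$, and $C(\rho)=0$ otherwise. The same formula gives $C_{\rm lin}(\rho)$ for all $D\ge1$ and $K\ge2$. It is attained by a linear scheme with $\epsilon=0$ for arbitrary profiles.
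\end{theorem}

\begin{remark}
Sending one file through $B$ errors, with no privacy at all, costs $N/M$ per symbol. The extra download is therefore exactly that of the $K-1$ files which the user must not learn.
\end{remark}

\subsection{Few Stale Replicas}
Define
\begin{equation}\label{eq:gamma}
\theta=\min\Big(1,\frac{T+D}M\Big),\qquad \Gamma=\frac NM\sum_{i=0}^{K-2}\theta^i .
\end{equation}

\begin{theorem}\label{thm:few}
Let $1\le D<M-T$. The following hold for all $K\ge2$.
\begin{enumerate}
\item[(i)] With $N_0=2B+\max(T+D,E)+1$,
\[
32^{-N_0}\le C\le\Big(\frac N{M-Z}+\Gamma\Big)^{-1}.
\]
\item[(ii)] If $2D<M-T$, a positive rate depending only on $N$ and $q$ is achievable with $\epsilon=0$.
\item[(iii)] If $D=1$, $B=0$, $N=T+3$ and $q$ is even, the rate $\frac1{2N}$ is achievable with $\epsilon=0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Fix $N,T,B,E$ and $D\ge1$, and let $K\to\infty$. If $N\le2B+T+D$, then $C=C_{\rm lin}=\Theta(1/K)$. Otherwise $C=\Theta(1)$ and $C/C_{\rm lin}=\Theta(K)$. For $D=B$, the dividing line is $N=3B+T$. The gap already appears for small databases. For $N=4$, $T=D=1$ and $B=E=0$, we have $C_{\rm lin}=\frac3{3K+1}$, which the rate $\frac18$ in (iii) exceeds for $K\ge8$.
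\end{remark}

\begin{remark}
In Theorem~\ref{thm:few}, $1/\Gamma$ is the Byzantine PIR capacity of~\cite{bu} for $K-1$ files and $T+D$ colluding nodes, and $\Gamma\to\frac N{M-T-D}$. So for $E\le T$ and large $K$, a single stale replica removes more than half of the capacity of~\cite{ws}, even for nonlinear schemes.
\end{remark}

\section{Many Stale Replicas, and Linear Schemes}
\subsection{Achievability}
The scheme rests on two ideas.
\begin{itemize}
\item Every node sends a padded piece of every file. The pads of the unwanted files are independent, while those of file $k$ form an MDS codeword of dimension $Z$. No $Z$ nodes can tell the two kinds apart.
\item The user retrieves the pads of file $k$ with the scheme of~\cite{ws}, applied to the common randomness, which is never stale.
\end{itemize}
Sending a padded table and opening one entry goes back to~\cite{fkn}. Correlating the pads is what makes the cost optimal here.

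Let $m=M-Z$, $L=Mm$ and $d=(K-1)N+Z$. View $w^n_j$ as $m$ polynomials $w^n_{j,1},\dots,w^n_{j,m}$ of degree less than $M$. The nodes share a uniform vector $P=(P_1,\dots,P_m)\in(\Fq^d)^m$ and uniform polynomials $s_1,\dots,s_Z$ of degree less than $Z$, all independent. The user proceeds as follows.

\emph{Step 1:} Draw a uniform ordered basis of $\Fq^d$. Label its vectors $b_1,\dots,b_Z$ and $y_{n,j}$, for $n\in[1:N]$ and $j\ne k$. Put $y_{n,k}=\sum_{t=1}^Z\lambda_n^{t-1}b_t$.

\emph{Step 2:} For $t\in[1:Z]$, draw an independent uniform polynomial $u_t$ of degree less than $Z$ with coefficients in $\Fq^{dm}$. Put
\[
p_t(x)=u_t(x)+\sum_{i=1}^m x^{Z+i-1}(e_i\otimes b_t),
\]
where $e_i\otimes b_t$ has $b_t$ in block $i$ and zeros elsewhere.

\emph{Step 3:} Send $(y_{n,j})_{j\in[1:K]}$ and $(p_t(\lambda_n))_{t\in[1:Z]}$ to node $n$.

Node $n$ returns the $Km+Z$ symbols
\begin{align*}
X_{n,j,i}&=w^n_{j,i}(\lambda_n)+\langle y_{n,j},P_i\rangle,\\
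X'_{n,t}&=\langle p_t(\lambda_n),P\rangle+s_t(\lambda_n).
\end{align*}

For decodability, note that $(X'_{n,t})_n$ evaluates a polynomial of degree less than $M$ whose coefficient of $x^{Z+i-1}$ is $\langle b_t,P_i\rangle$. This Reed--Solomon code corrects $B$ errors. The user thus finds all $\langle b_t,P_i\rangle$, and hence the pads $\langle y_{n,k},P_i\rangle$. It subtracts them from $X_{n,k,i}$ and decodes the same code again to obtain $W_k$.

For database-privacy, the $Z$ low coefficients of each such polynomial are uniform and independent of $P$, because of $s_t$. So $X'$ depends on $P$ only through the $\langle b_t,P_i\rangle$. Since Step~1 uses a basis, the pads $\langle y_{n,j},P_i\rangle$ with $j\ne k$ are jointly uniform and independent of these values. Hence the $X_{n,j,i}$ with $j\neq k$ are uniform and independent of the remaining symbols, which involve only the files $w^n_k$. This gives~\eqref{eq:db} with $\epsilon=0$ for all profiles.

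Finally, fix $Z$ nodes. Their $KZ$ vectors $y_{n,j}$ are the image of a fixed linearly independent tuple under a uniform invertible matrix. They are therefore uniform among linearly independent tuples, whatever $k$ is. Their vectors $p_t(\lambda_n)$ are uniform and independent of the basis. This proves user-privacy. For fixed queries, their symbols $X$ are uniform by the same linear independence, and the $s_t$ make their symbols $X'$ uniform given $P$. So an eavesdropper sees uniform answers.

The download is $N(Km+Z)=NM+(K-1)Nm$ symbols. The common randomness is $dm+Z^2=ZM+(K-1)Nm$ symbols. Dividing by $L=Mm$ gives the values in Theorem~\ref{thm:many}.

\subsection{Converse}\label{sec:converse}
We show that, for all $D\ge1$, every sequence of schemes as in Definition~2 satisfies
\begin{align}
\textstyle\sum_nH(A_n)&\ge\Big(\frac N{M-Z}+\Gamma\Big)L-o(L),\label{eq:down}\\
H(S)&\ge\Big(\frac Z{M-Z}+\Gamma\Big)L-o(L).\label{eq:key}
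\end{align}
If $D\ge M-T$ or $K=2$, then $\Gamma=(K-1)N/M$, as Theorem~\ref{thm:many} requires. Linear schemes are treated at the end.

Below, $A=A_{[1:N]}$ denotes the answers when every node holds $W$, and $A_{-n}$ omits $A_n$. We write $H_k$ and $I_k$ for quantities computed when file $k$ is requested, conditioned on $Q^{[k]}$. Suppose that such a quantity involves only $W$, $S$ and the answers of at most $T$ nodes. Then it depends only on the law of the queries to those nodes, so it is the same for all $k$, and we write $H_*$ or $I_*$. We also use continuity of entropy: laws within distance $\epsilon$ on $q^{O(L)}$ points have entropies within $\epsilon\,O(L)+1=o(L)$.

Lemma~\ref{lem:basic} collects facts about synchronized replicas. They follow~\cite{sunSPIR,ws}, with leakage added.

\begin{lemma}\label{lem:basic}
For every $k$:
\begin{enumerate}
\item[(a)] $Q^{[k]}$ and $A_{\calH}$ determine $W_k$ whenever $|\calH|=M$;
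\item[(b)] $H_k(A|W)=H_k(A|W_k)-o(L)$;
\item[(c)] $I_k(W_k;A_{\calZ})=o(L)$ whenever $|\calZ|=Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose that, for fixed queries, two values of $(W,S)$ give the same $A_{\calH}$. Split the other $2B$ nodes in halves, and take the answers of one half from each value. The resulting vector is within distance $B$ of both answer vectors, so the two values have the same $W_k$.

(b) Let $W'$ agree with $W$ in file $k$ and have fresh independent files elsewhere. Let $A'$ be the answers when all nodes hold $W'$. By~\eqref{eq:db}, the laws of $(A,W)$ and $(A',W)$ are within $\epsilon$ for each query vector. Moreover $H_k(A'|W)=H_k(A|W_k)$.

(c) If $Z=E$, this follows from security against eavesdropping. If $Z=T$, take $j\ne k$. By user-privacy, independence of the files and (b),
\[
I_k(W_k;A_{\calZ})=I_j(W_k;A_{\calZ})\le I_j(W;A|W_j)=o(L).\qedhere
\]
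\end{proof}

The next lemma shows the effect of one stale replica. Whatever an answer carries about the unwanted files must be matched by noise that the other answers cannot predict.

\begin{lemma}\label{lem:noise}
For every node $n$,
\[
H_1(A_n|A_{-n},W_1)\ge H_*(A_n|S,W_1)-o(L).
\]
\end{lemma}
\begin{proof}
Let node $n$ alone hold a database that agrees with $W$ in file $1$ and has fresh independent files elsewhere. Call its answer $A'_n$. This profile is $1$-stale. By~\eqref{eq:db}, the laws of $(A'_n,A_{-n},W_1)$ and $(A_n,A_{-n},W_1)$ are within $\epsilon$ for each query vector for file $1$. Hence, up to $o(L)$, the left side equals
\begin{align*}
H_1(A'_n|A_{-n},W_1)&\ge H_1(A'_n|W,S)\\&=H_*(A_n|S,W_1).\qedhere
\end{align*}
\end{proof}

It remains to bound how much the answers carry about the unwanted files. For $j\in[1:K]$, put
\begin{align*}
h_j&=\avg_n H_*(A_n|S,W_{[1:j]}),\\
g_j&=\frac1T\avg_{|\calT|=T}H_*(A_{\calT}|S,W_{[1:j]}).
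\end{align*}
By subadditivity, $g_j\le h_j$. We use Han's inequality~\cite{cover}: under any fixed conditioning, the average entropy of $s$ answers, divided by $s$, is nonincreasing in $s$. The recursion below is modeled on the PIR converse of~\cite{sunT}. The new point is that $D$ stale nodes act like $D$ additional colluding nodes.

\begin{lemma}\label{lem:rec}
$Nh_1\ge\Gamma L-o(L)$.
\end{lemma}
\begin{proof}
Lowering $D$ only weakens the constraints, so assume $D\le M-T$. Then $\theta=(T+D)/M$. Let file $j\ge2$ be requested, and fix disjoint node sets $\calG$ and $\calD$ of sizes $M-D$ and $D$. Give each node in $\calD$ the files $W_{[1:j]}$ and its own fresh independent files in positions $j+1,\dots,K$. Call its answer $A'_n$. All other nodes hold $W$.

This profile is $D$-stale, and all copies of file $j$ equal $W_j$. By~\eqref{eq:db}, the decoder from Lemma~\ref{lem:basic}(a) recovers $W_j$ from $(A_{\calG},A'_{\calD})$ with probability at least $1-\epsilon$. Write $V=(S,W_{[1:j-1]})$. Fano's inequality gives
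\begin{align*}
L-o(L)&\le I_j(W_j;A_{\calG},A'_{\calD}|V)\\
&\le I_j(W_j;A_{\calG}|V)+\sum_{n\in\calD}I_*(W_j;A_n|V).
\end{align*}
The second step holds because, given $(Q^{[j]},V,W_j)$, the block $A_{\calG}$ and the answers $A'_n$ are mutually independent, and each $A'_n$ has the same conditional law as $A_n$.

Now average over $\calG$ and $\calD$. Since $|\calG|\ge T$, the average of $H_j(A_{\calG}|V)$ is at most $(M-D)g_{j-1}$ by Han's inequality. The average of $H_j(A_{\calG}|V,W_j)$ is at least $Tg_j$. Therefore
\[
L-o(L)\le(M-D)g_{j-1}-Tg_j+D(h_{j-1}-h_j).
\]
Let $\Psi_j=(M-D)g_j+Dh_j$. We have
\[
Tg_j+Dh_j-\theta\Psi_j=D(1-\theta)(h_j-g_j)\ge0,
\]
so $\Psi_{j-1}\ge L+\theta\Psi_j-o(L)$. Iterating from $\Psi_K=0$ yields $Mh_1\ge\Psi_1\ge L\sum_{i=0}^{K-2}\theta^i-o(L)$.
\end{proof}

\subsubsection{The proof for the download~\eqref{eq:down}}
Let $\calZ\subset\calH$ have sizes $Z$ and $M$. By Lemma~\ref{lem:basic}(a) and the chain rule,
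\begin{align*}
H_1(A_{\calH})&=H_1(A_{\calZ})+H_1(W_1|A_{\calZ})\\
&\quad+H_1(A_{\calH\setminus\calZ}|A_{\calZ},W_1)\\
&\ge H_1(A_{\calZ})+L\\
&\quad+\sum_{n\in\calH\setminus\calZ}H_*(A_n|S,W_1)-o(L),
\end{align*}
where the inequality uses Lemmas~\ref{lem:basic}(c) and~\ref{lem:noise}. Let $\eta_s$ be the average of $H_1$ over all sets of $s$ answers. Averaging, and applying Han's inequality, we get
\[
\tfrac MZ\eta_Z\ge\eta_M\ge\eta_Z+L+(M-Z)h_1-o(L).
\]
Hence
\begin{equation}\label{eq:eta}
\frac{\eta_Z}Z\ge\frac L{M-Z}+h_1-o(L).
\end{equation}
Since $\sum_nH(A_n)\ge N\eta_1\ge N\eta_Z/Z$, Lemma~\ref{lem:rec} gives~\eqref{eq:down}.

\subsubsection{The proof for the common randomness~\eqref{eq:key}}
Given $W$ and the queries, the answers are a function of $S$. By Lemmas~\ref{lem:basic}(b), \ref{lem:basic}(c) and~\ref{lem:noise}, for $|\calZ|=Z$,
\begin{align*}
H(S)&\ge H_1(A|W)=H_1(A|W_1)-o(L)\\
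&\ge H_1(A_{\calZ})+\sum_{n\notin\calZ}H_*(A_n|S,W_1)-o(L).
\end{align*}
Averaging over $\calZ$ and using~\eqref{eq:eta}, we obtain $H(S)\ge\frac{ZL}{M-Z}+Nh_1-o(L)$. Lemma~\ref{lem:rec} gives~\eqref{eq:key}.

\subsubsection{The proof for linear schemes}
Let a linear scheme satisfy~\eqref{eq:db} with $D=1$ and $\epsilon<1$. For fixed $k$ and $\xi$, write $A(\xi,\bw)=F\bw+GS$. This vector is uniform on a coset of the image of $G$, and two such cosets are equal or disjoint. Suppose that $\bw$ vanishes at all nodes but one, and vanishes in file $k$ at that node. Comparing it with the zero profile shows that $F\bw$ lies in the image of $G$.

The difference of any two profiles with the same $k$th files is a sum of $N$ such profiles. Thus~\eqref{eq:db} holds with $D=N-1$ and $\epsilon=0$. The proofs above use security against eavesdropping only for synchronized profiles. So \eqref{eq:down} and~\eqref{eq:key} hold with $\theta=1$, which completes the proof of Theorem~\ref{thm:many}.

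\section{Few Stale Replicas}
\subsection{Achievability}
The schemes in this section let the user obtain the result of error correction without seeing the error.

\subsubsection{The proof of Theorem~\ref{thm:few}(iii)}
Let $L=1$. The user draws $Q_1,\dots,Q_N\in\Fq^K$ uniformly subject to
\[
\sum_nQ_n=0,\quad\sum_n\lambda_nQ_n=e_k,\quad\sum_n\lambda_n^2Q_n=0.
\]
Any $N-3=T$ queries are uniform, since each choice of them extends uniquely to a solution. Node $n$ computes $v_n=\langle Q_n,w^n\rangle$. Put $\sigma_i=\sum_n\lambda_n^iv_n$.

In a $1$-stale profile, all nodes except possibly one, say $n'$, hold the same replica. Let $x$ be its $k$th file, which is the majority value of $(w^n_k)_n$. Then $(\sigma_0,\sigma_1,\sigma_2)=(\delta,x+\lambda_{n'}\delta,\lambda_{n'}^2\delta)$ for some $\delta$. In characteristic two, it follows that
\[
x^2=\sigma_1^2+\sigma_0\sigma_2=\sum_{n<l}(\lambda_n+\lambda_l)^2v_nv_l=:\Phi(v).
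\]
This quadratic form can be evaluated by standard masking. The nodes share a uniform $r\in\Fq^N$, and $r'\in\Fq^N$ uniform subject to $\sum_nr'_n=\Phi(r)$. Node $n$ sends
\[
Y_n=v_n+r_n,\qquad Y'_n=r'_n+v_n\sum_{l\ne n}(\lambda_n+\lambda_l)^2r_l .
\]
Then $Y$ is uniform. Given $Y$, the vector $Y'$ is uniform subject to $\Phi(Y)+\sum_nY'_n=x^2$. So the answers determine $x$, their law depends only on $x$, and any $N-1$ of them are uniform. The rate is $\frac1{2N}$.

\subsubsection{Committees}
In a \emph{simultaneous protocol}, several parties with shared randomness each send one fixed-length message. The protocol \emph{reveals exactly} a function $\psi$ of the inputs if the messages determine the value of $\psi$ and their law depends on the inputs only through that value. We use the following result of~\cite{fkn,ik}.

\smallskip\noindent{\bf Fact.} \emph{For every function $\psi(c_1,\dots,c_r)$ on a product of finite sets, where party $i$ holds $c_i$, some simultaneous protocol reveals exactly $\psi$.}\smallskip

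The two remaining schemes have a common frame. Choose $n_0$ with $Z<n_0\le M$, and use only the first $n_0+2B$ nodes. The user sends the $T$-private queries
\[
Q_n=e_k+\sum_{i=1}^T\lambda_n^iU_i,
\]
with $U_1,\dots,U_T$ independent and uniform on $\Fq^K$. Node $n$ computes $v_n=\sum_jQ_{n,j}w^n_j\in\Fq^L$. At the nodes holding a given replica $w$, the $v_n$ evaluate a polynomial of degree at most $T$ with constant term $w_k$.

Each set of $n_0$ of the nodes in use is a \emph{committee}. It runs a simultaneous protocol, specified below, whose output is $W_k$ when the replicas are synchronized. Each member places its message in its own slot of an otherwise zero vector as long as the whole transcript, and adds a mask. The masks of a committee are fresh, and uniform subject to having sum zero. The user thus learns the transcript and nothing more, while any $E<n_0$ nodes send uniform symbols.

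To decode, the user finds $n_0+B$ nodes among which all committees give the same output. Such a set exists, because at most $B$ answers are wrong. Every such set contains a committee with no wrong answer, so the common output is $W_k$. Only database-privacy and the rate remain to be checked.

\subsubsection{The proof of Theorem~\ref{thm:few}(ii)}
Take $n_0=M\ge T+2D+1$. Given one symbol from each member, at most one polynomial of degree at most $T$ agrees with all but at most $D$ of the symbols. Let $\psi$ be its constant term, or $0$ if there is none. Each committee applies the Fact to $\psi$, independently for each of the $L$ coordinates of the $v_n$.

In a $D$-stale profile, the output is the $k$th file of the replica held by at least $N-D>N/2$ nodes. This is the majority value of $(w_k^n)_n$, so~\eqref{eq:db} holds with $\epsilon=0$. Since $\psi$ does not involve $K$ or $L$, the download is at most $L$ times a constant depending only on $N$ and $q$.

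\subsubsection{The proof of the lower bound in Theorem~\ref{thm:few}(i)}
When $M\le T+2D$, the $v_n$ no longer locate the stale nodes, and we use short fingerprints instead. Their length grows with $K$, so we need a short input to control a long secret at a cost per symbol independent of that input.

Constant-rate conditional disclosure of long secrets is due to Applebaum and Arkis~\cite{aa}, and indexing keys by all predicates is an idea from~\cite{aarv,aa}. There the receiver knows the inputs and the predicate. We need to hide both, so we prove the following variant.

\begin{lemma}\label{lem:switch}
For nonempty finite sets $\Omega_1,\dots,\Omega_r$, there are positive integers $\ell_0$ and $b$ such that the following holds for every multiple $\ell$ of $\ell_0$. Let party $i$ hold $c_i\in\Omega_i$. Let all parties hold, as further inputs, a predicate $\phi:\prod_i\Omega_i\to\{0,1\}$ and a secret $s\in\Fq^\ell$. Then some simultaneous protocol with at most $(4^r-1)\ell+b$ symbols in total reveals exactly $(\phi(c),\phi(c)s)$.
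\end{lemma}
\begin{proof}
For $r=1$, send the pair itself. For $r>1$, let $y=(c_2,\dots,c_r)$, and let $\calF$ be the group of all functions $\Omega_2\times\dots\times\Omega_r\to\mathbb F_2$. Cut $s$ into $|\calF|/2$ equal blocks, one for each pair $\{f,f+1\}$, and write $s_f=s_{f+1}$ for that block. The parties share independent uniform keys $P_f,P'_f$, $f\in\calF$, each as long as a block. They send three things.
\begin{itemize}
\item Party $1$ forms $\delta=1+\phi(c_1,\cdot)\in\calF$. It sends the vectors $X_f=s_f+P_f+P'_{f+\delta}$, $f\in\calF$, in a secret uniform order.
\item Parties $2,\dots,r$ run the $(r-1)$-party protocol independently for each key $P_f$ and $P'_f$, with that key as the secret and $f$ as the predicate. The $2|\calF|$ runs are sent in another independent secret uniform order.
\item Using the Fact with fresh randomness, all parties reveal $\phi(c)$. If $\phi(c)=1$, they also reveal, for each pair, the positions of $X_f$ and of the runs for $P_f$ and $P'_{f+\delta}$, where $f$ is the member of the pair with $f(y)=1$.
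\end{itemize}
The function revealed in the third part depends only on $c$, $\phi$ and the two orders, so its cost does not depend on $\ell$. Up to an additive constant, the total length is at most $2\ell+4(4^{r-1}-1)\ell\le(4^r-1)\ell$.

The transcripts of the subprotocols can be simulated from their outputs, so it suffices to examine these outputs together with the list of the $X_f$. The keys $P_f,P'_f$ are opened exactly when $f(y)=1$. Each key occurs in just one of the vectors $X_f$.

If $\phi(c)=0$, then $\delta(y)=1$, so each $X_f$ contains exactly one unopened key. Whatever the orders, the $X_f$ and the opened keys are jointly uniform. The opened runs occupy a uniformly chosen half of the positions. This law does not depend on the inputs.

If $\phi(c)=1$, then $\delta(y)=0$, so the opened runs are exactly those pointed to. Within each list, the pointers are uniformly chosen distinct positions. Given the orders, the opened keys and the $X_f$ not pointed to are jointly uniform. Each $X_f$ pointed to is the sum of its two keys and its block of $s$. So the messages determine $s$, and their law depends only on $s$.
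\end{proof}

Now take $n_0=\max(T+D,E)+1\le M$, so that $N_0$ nodes are used. The nodes share a uniform matrix $\Lambda\in\Fq^{t\times L}$, and $\Lambda w^n_j$ is the \emph{fingerprint} of $w^n_j$. Node $n$ forms
\[
c_n=(Q_n,\Lambda w^n_1,\dots,\Lambda w^n_K),
\]
which ranges over a set that does not depend on $L$.

For a committee $\calH$, define a selector $\tau(c_{\calH})$ as follows. Recover $k$ from the queries. If all members have the same fingerprint of file $k$, select the lexicographically first $(T+1)$-subset of $\calH$ whose members agree in all $K$ fingerprints. If any of these steps fails, put $\tau=\bot$.

For each $(T+1)$-subset $\calJ\subseteq\calH$, let $\alpha_{\calJ,n}$ be the Lagrange coefficients for evaluation at $0$, with $\alpha_{\calJ,n}=0$ for $n\notin\calJ$. The committee forms one \emph{packet} for each $\calJ$, with fresh randomness. The packet contains
\[
Y_{\calJ,n}=\alpha_{\calJ,n}v_n+r_{\calJ,n},\qquad n\in\calH,
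\]
where the $r_{\calJ,n}$ are shared, independent and uniform. It also contains a run of Lemma~\ref{lem:switch} with inputs $c_{\calH}$, predicate ``$\tau=\calJ$'' and secret $\sum_nr_{\calJ,n}$. The packets are sent in a secret uniform order.

Condition on $\Lambda$. In every packet, the $Y_{\calJ,n}$ are uniform. If $\calJ\ne\tau$, the run has output $(0,0)$. If $\calJ=\tau$, it has output $(1,\sum_nY_{\calJ,n}-x)$, where $x=\sum_n\alpha_{\calJ,n}v_n$. The runs hide their predicates and the packets are shuffled. The committee therefore reveals exactly $x$, or $\bot$ if $\tau=\bot$. Different committees are independent given $\Lambda$. For synchronized replicas, the output is always $W_k$.

Fix a $D$-stale profile. Except with probability at most $K\binom N2q^{-t}$, distinct copies of each file have distinct fingerprints. Assume this event. If the $w^n_k$, $n\in\calH$, are not all equal, the output is $\bot$. Suppose instead that they are equal. At least $n_0-D\ge T+1$ members hold the same replica, so $\tau\ne\bot$. The selected nodes hold identical replicas, and the output is the common $k$th file. In both cases the output is a fixed function of $(w_k^n)_n$. Hence~\eqref{eq:db} holds with $\epsilon\le KN^2q^{-t}$.

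The total download is at most
\[
\binom{N_0}{n_0}n_0\binom{n_0}{T+1}(n_0+4^{n_0})L+b'\le32^{N_0}L+b',
\]
where $b'$ depends on $K$ and $t$ but not on $L$. Let $t\to\infty$, and for each $t$ take a multiple $L$ of $\ell_0$ with $L\ge tb'$. This gives $C\ge32^{-N_0}$.

\subsection{Converse}
Inequality~\eqref{eq:down} was proved for all $D\ge1$, with $\Gamma$ as in~\eqref{eq:gamma}. It gives the upper bound in Theorem~\ref{thm:few}(i).

\section{Discussion}
\subsection{Revealing Which Replicas Agree}
Suppose that the user may also learn the partition of the nodes into classes with equal replicas. Then, given enough common randomness, the rate $\frac{M-Z}N$ is achievable for every $D$. The nodes share an independent copy of the randomness of~\cite{ws} for each possible database, and each node runs the scheme of~\cite{ws} with the copy indexed by its own replica. Each class then produces part of an independent run of that scheme, whose law depends only on the $k$th file of the class.

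The partition has at most $N\log_2N$ bits, but it can tell the user that somebody else's record has been changed. The entire loss of rate in Theorem~\ref{thm:many}, which adds a download proportional to $(K-1)L$, is thus the price of hiding these few bits.

\subsection{The Remaining Cases}
For $1\le D<M-T$ and $K\ge3$, we have determined the order of the capacity in $K$, but not its value. The constant $32^{-N_0}$ is not optimized and is far from the upper bound. For $D<M-T\le2D$, our scheme with rate independent of $K$ has vanishing but possibly nonzero leakage. We do not know whether such a rate is possible there with $\epsilon=0$.

\begin{thebibliography}{99}
\bibitem{chor} B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, 1998.
\bibitem{gertner} Y. Gertner, Y. Ishai, E. Kushilevitz, and T. Malkin, ``Protecting data privacy in private information retrieval schemes,'' in \emph{Proc. STOC}, 1998.
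\bibitem{sunSPIR} H. Sun and S. A. Jafar, ``The capacity of symmetric private information retrieval,'' arXiv:1606.08828.
\bibitem{ws} Q. Wang and M. Skoglund, ``Secure symmetric private information retrieval from colluding databases with adversaries,'' arXiv:1707.02152.
\bibitem{wss} Q. Wang, H. Sun, and M. Skoglund, ``The $\epsilon$-error capacity of symmetric PIR with Byzantine adversaries,'' arXiv:1809.03988.
\bibitem{taj} R. Tajeddine, O. W. Gnilke, D. Karpuk, R. Freij-Hollanti, and C. Hollanti, ``Robust private information retrieval from coded systems with Byzantine and colluding servers,'' arXiv:1802.03731.
\bibitem{cheng} J. Cheng, N. Liu, and W. Kang, ``The capacity of symmetric private information retrieval under arbitrary collusion and eavesdropping patterns,'' arXiv:2010.08249.
\bibitem{nomeir} M. Nomeir, A. Aytekin, and S. Ulukus, ``The asymptotic capacity of Byzantine symmetric private information retrieval and its consequences,'' arXiv:2501.17124.
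\bibitem{fanti} G. Fanti and K. Ramchandran, ``Efficient private information retrieval over unsynchronized databases,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~9, no.~7, 2015.
\bibitem{bu} K. Banawan and S. Ulukus, ``The capacity of private information retrieval from Byzantine and colluding databases,'' arXiv:1706.01442.
\bibitem{fkn} U. Feige, J. Kilian, and M. Naor, ``A minimal model for secure computation,'' in \emph{Proc. STOC}, 1994.
\bibitem{ik} Y. Ishai and E. Kushilevitz, ``Private simultaneous messages protocols with applications,'' in \emph{Proc. ISTCS}, 1997.
\bibitem{aarv} B. Applebaum, B. Arkis, P. Raykov, and P. N. Vasudevan, ``Conditional disclosure of secrets: Amplification, closure, amortization, lower-bounds, and separations,'' in \emph{Proc. CRYPTO}, 2017.
\bibitem{aa} B. Applebaum and B. Arkis, ``On the power of amortization in secret sharing: $d$-uniform secret sharing and CDS with constant information rate,'' in \emph{Proc. TCC}, 2018.
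\bibitem{cover} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{sunT} H. Sun and S. A. Jafar, ``The capacity of robust private information retrieval with colluding databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~4, 2018.
\end{thebibliography}
\end{document}
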